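# Local Lipschitz-constant Functions and Clarke Subdifferentials: Exact Density Thresholds

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We prove that the convex hull of two Clarke subdifferential maps on a Banach space $X$ is always a Clarke subdifferential map if and only if the density of $X$ is less than $\operatorname{cof}(\mathcal N)$, the cofinality of the ideal of Lebesgue null sets. The same condition decides whether local Lipschitz-constant functions, or subdifferentials of the form $k(x)B_{X^*}$, are stable under finite maxima. The Baire category theorem of Borwein, Moors and Wang, in its form for Clarke subdifferentials, holds exactly below the density $\operatorname{non}(\mathcal M)$. Hence these statements fail on $\ell_\infty$ and are independent of ZFC on $\ell_2(\omega_1)$. We also use a weighted length metric to characterize the local Lipschitz-constant functions, and the functions $k$ for which $k(x)B_{X^*}$ is a Clarke subdifferential. The characterization holds if $X$ is separable, if $X$ has density $\aleph_1<\operatorname{cof}(\mathcal N)$, or if $k$ is locally bounded away from zero. For general $k$ it fails from density $\operatorname{cof}(\mathcal N)$ on.

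**AMS (2020) subject classification:** Primary 49J52. Secondary 03E17, 46B26, 54E52.

**Key words:** Clarke subdifferential, local Lipschitz-constant function, nonseparable Banach space, Baire category, cardinal invariants of the continuum.

## 1 Introduction

Let $X\ne\{0\}$ be a real Banach space with dual unit ball $B_{X^*}$. Consider the functions whose Clarke subdifferentials lie in a given weak\* cusco. For separable $X$, Borwein, Moors and Wang [6] proved that the subdifferential of a generic such function contains that of any one fixed in advance. It follows that countably many equi-locally Lipschitz functions can be merged into a single function, whose Clarke subdifferential is the cusco generated by theirs. On nonseparable spaces these conclusions were reached when the given subdifferentials are minimal ([6], [7, Theorems 5.2 and 6.4]).

Borwein, Vanderwerff and Wang [7] applied this method to two inverse problems: given $k\ge0$, find $f$ with local Lipschitz-constant function $k$, or with Clarke subdifferential $kB_{X^*}$. They showed that topologically robust upper semicontinuity of $k$ is sufficient and that robust upper semicontinuity is necessary. They asked whether the latter suffices for the first problem, as it does on the line [5]. They also proved, for separable $X$, that the maximum of two local Lipschitz-constant functions is another one [7, Corollary 7.4].

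The first problem was posed again, on Riemannian manifolds, in [1, Problem 1.3], where continuous $k$ are treated. Wójcicki [12] observed that the indicator of the square of a fat Cantor set is not a local Lipschitz-constant function, so robustness is not enough in the plane. In finite dimensions, Clarke subdifferentials are described in [4] through the existence of suitable curl-free selections. This leaves two questions.

*On which Banach spaces do these results hold without separability or minimality? Which condition on $k$ should replace robustness?*

The answer to the first depends only on the density of $X$, and it involves two different cardinals.

- Merging of Clarke subdifferentials, stability of local Lipschitz-constant functions under maxima, and stability of subdifferentials $kB_{X^*}$ under maxima are each equivalent to $\operatorname{dens}X<\operatorname{cof}(\mathcal N)$ (Theorem 7.1).
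- The category theorem for Clarke subdifferentials is equivalent to $\operatorname{dens}X<\operatorname{non}(\mathcal M)$ (Theorem 7.2).

For the second question, $k$ must be recoverable from the length metric with weight $k$. We show that this is sufficient when $X$ is separable, when $\operatorname{dens}X=\aleph_1<\operatorname{cof}(\mathcal N)$, and on every $X$ when $k$ is locally bounded away from zero (Theorem 5.4). For general $k$ it is not sufficient when $\operatorname{dens}X\ge\operatorname{cof}(\mathcal N)$ (Theorem 6.3). We do not decide the remaining range $\aleph_2\le\operatorname{dens}X<\operatorname{cof}(\mathcal N)$, which is empty if $2^{\aleph_0}\le\aleph_2$.

The following terminology will be used.

**Notations:** Open and closed balls are $B(x,r)$ and $B[x,r]$, the unit sphere is $S_X$, and $\operatorname{dens}X$ is the least cardinality of a dense set. We fix $e\in S_X$ and $e^*\in S_{X^*}$ with $e^*(e)=1$. The median of three numbers is $\operatorname{med}(a,b,c)$, and $\mathbb N=\{0,1,\dots\}$. A *thick Cantor set* in $\mathbb R^n$ is a nonempty compact nowhere dense set whose nonempty relatively open subsets have positive measure. Every measurable set of positive measure contains one.

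**Envelopes and robustness:** The upper and lower semicontinuous envelopes of $k$ are $\operatorname{usc}(k)$ and $\operatorname{lsc}(k)$. Following [7], $k$ is *topologically robust usc* if $k=\operatorname{usc}(\operatorname{lsc}(k))$. It is *robust usc* if $k(x)=\limsup_{y\to x,\,y\notin Z}k(y)$ for every $x$ and every Haar null set $Z$.

**Subdifferentials and local Lipschitz constants:** For locally Lipschitz $f:X\to\mathbb R$ put
$$f^0(x;v):=\limsup_{y\to x,\ t\downarrow0}\frac{f(y+tv)-f(y)}t,\qquad \operatorname{Lip}_f(x):=\limsup_{y,z\to x,\ y\ne z}\frac{|f(y)-f(z)|}{\|y-z\|},$$
and $\partial_cf(x):=\{x^*:x^*\le f^0(x;\cdot)\}$. We use the basic calculus in [10] freely. By [7, Proposition 7.2],
$$\operatorname{Lip}_f=\operatorname{usc}\Big(\sup_{v\in S_X}f^0(\cdot\,;v)\Big).\tag{1}$$
In particular, $\partial_cf=kB_{X^*}$ implies $\operatorname{Lip}_f=k$.

**Cuscos:** A *weak\* cusco* is a norm-to-weak\* upper semicontinuous map $T:X\to2^{X^*}$ with nonempty weak\* compact convex values. Such maps are locally bounded. The smallest one containing a locally bounded map $\Omega$ is $\operatorname{CSC}(\Omega)$. For a union of two cuscos this is the pointwise convex hull. As in [6], $\mathcal X_T$ is the set of locally Lipschitz $f$ with $\partial_cf\subseteq T$, with the complete metric $\rho(f,g):=\min\{1,\sup|f-g|\}$. Inclusions between maps are meant at every point.

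**Slopes:** For $F:[0,1]\to\mathbb R$ write $F[s,t]:=(F(t)-F(s))/(t-s)$. For $a,b\in X$ put
$$f_{a,b}(t):=f(a+t(b-a)),\qquad \operatorname{sl}_f(a,b):=\sup_{0\le s<t\le1}f_{a,b}[s,t].$$

**Two cardinals:** $\operatorname{non}(\mathcal M)$ is the least cardinality of a nonmeagre subset of $\mathbb R$, or equivalently of any nonempty Polish space without isolated points. $\operatorname{cof}(\mathcal N)$ is the least cardinality of a family of null sets in $\mathbb R$, or equivalently in $\mathbb R^2$, such that every null set lies in some member. One has
$$\aleph_1\le\operatorname{non}(\mathcal M)\le\operatorname{cof}(\mathcal N)\le2^{\aleph_0}.$$
Both cardinals equal $2^{\aleph_0}$ under Martin's axiom. In the Cohen model, $\operatorname{non}(\mathcal M)=\aleph_1<\operatorname{cof}(\mathcal N)$. See [2] for these facts.

Section 2 collects three preliminary lemmas. Section 3 proves the merging and category theorems below the thresholds, and Section 4 shows that both bounds are sharp. Section 5 treats the inverse problems for $k$. Section 6 refines the construction of Section 4 to subdifferentials of the form $kB_{X^*}$. The equivalences are assembled in Section 7.

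## 2 Cardinal invariants and a test along segments

The first lemma adapts Bartoszyński's combinatorial descriptions of the two cardinals [2, Sections 2.3 and 2.4].

**Lemma 2.1.** *Let $\mathcal S$ be a family of sequences $S=(S(m))_{m\ge1}$ of subsets of $\mathbb N$, each satisfying $\operatorname{card}S(m)\le9^m$ for all large $m$.*

*(i) If $\operatorname{card}\mathcal S<\operatorname{non}(\mathcal M)$, there is a sequence $(j(m))$ in $\mathbb N$ such that, for each $S\in\mathcal S$, $j(m)\notin S(m)$ for all large $m$.*

*(ii) If $\operatorname{card}\mathcal S<\operatorname{cof}(\mathcal N)$, there is a sequence $(j(m))$ in $\mathbb N$ with $j(m+1)\ge j(m)+3m^2$ such that, for each $S\in\mathcal S$, $j(m)\notin S(m)$ for infinitely many $m$.*

**Proof.** (i) We use the following theorem [2, Section 2.4]: given fewer than $\operatorname{non}(\mathcal M)$ elements of $\mathbb N^{\mathbb N}$, some $z\in\mathbb N^{\mathbb N}$ agrees with each of them at only finitely many places.

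Split $\mathbb N$ into blocks $I_m$ of size $9^m$. Through a bijection of $\mathbb N$ with $\mathbb N^{I_m}$, regard $S(m)$ as a set of functions on $I_m$. Choose $y_S\in\mathbb N^{\mathbb N}$ which, for large $m$, agrees somewhere on $I_m$ with each member of $S(m)$. Take $z$ for the family $\{y_S\}$ and let $j(m)$ correspond to $z|_{I_m}$.

(ii) Let $(U_{m,i})_{i\in\mathbb N}$ list the finite unions of rational intervals having measure at most $100^{-m}$. Every null set lies in $\limsup_mU_{m,z(m)}$ for some sequence $z$. Indeed, cover it infinitely often by rational intervals of total length less than $1/100$, and cut this cover into suitable consecutive finite blocks.

For large $m$, the set $S'(m):=\mathbb N\cap(S(m+1)-S(m)-3m^2)$ has at most $9\cdot81^m$ elements. Hence
$$Z_S:=\limsup_m\bigcup_{i\in S'(m)}U_{m,i}$$
is null. Choose a null set $Z$ contained in no $Z_S$, and a corresponding sequence $z$. Put $j(1):=0$ and $j(m+1):=j(m)+3m^2+z(m)$. If $j(m)\in S(m)$ for all large $m$, then $z(m)\in S'(m)$ for all large $m$. This gives $Z\subseteq Z_S$, a contradiction. $\square$

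The next fact is due to Cichoń, Kamburelis and Pawlikowski [9]. We include the short proof of the form we need.

**Lemma 2.2.** *For $n=1,2$ there is a family $\mathcal E_n$ of at most $\operatorname{cof}(\mathcal N)$ thick Cantor subsets of $(0,1)^n$ such that every measurable subset of $(0,1)^n$ of positive measure contains a member of $\mathcal E_n$.*

**Proof.** Take a cofinal family $(Z_\alpha)$ of null sets of size $\operatorname{cof}(\mathcal N)$, and thick Cantor sets $K_\alpha$ disjoint from $Z_\alpha$. If $Q\subset(0,1)^n$ is compact with positive measure, then $Q+\mathbb Q^n$ has null complement, so it contains some $K_\alpha$. By Baire's theorem, $\emptyset\ne\overline{K_\alpha\cap B}\subseteq Q+r$ for a rational open ball $B$ and some $r\in\mathbb Q^n$. Let $\mathcal E_n$ consist of the nonempty sets $\overline{K_\alpha\cap B}-r$ that lie in $(0,1)^n$. $\square$

Density enters our arguments because it suffices to control slopes along a dense family of segments.

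**Lemma 2.3.** *Let $g$ be locally Lipschitz, $U\subseteq X$ open, and $\Delta:X\times X\to\mathbb R$ continuous. Suppose that $\operatorname{sl}_g\ge\Delta$ on a dense subset of $\{(a,b):[a,b]\subset U\}$. Then for $x\in U$ and $v\in X$,*
$$g^0(x;v)\ge\limsup_{y\to x,\ t\downarrow0}\frac{\Delta(y,y+tv)}t,\qquad \operatorname{Lip}_g(x)\ge\limsup_{y,z\to x,\ y\ne z}\frac{\Delta(y,z)}{\|y-z\|}.$$

**Proof.** Let $\beta>g^0(x;v)$ and $L>\operatorname{Lip}_g(x)$. On some open ball $W\subseteq U$ about $x$, the function $g$ is $L$-Lipschitz and $g^0(\cdot\,;v)\le\beta$. For $a,b\in W$ and $t>0$ it follows that
$$\operatorname{sl}_g(a,b)\le t\beta+L\|b-a-tv\|,\qquad \operatorname{sl}_g(a,b)\le L\|b-a\|.$$
By density and continuity, $\Delta$ obeys both bounds on $W\times W$. The assertions follow. $\square$

## 3 Merging subdifferentials on spaces of small density

If $\varphi:\mathbb R\to\mathbb R$ is nondecreasing and nonexpansive, every increment of $h+\varphi\circ(f-h)$ lies between the corresponding increments of $h$ and $f$. This perturbation comes from [6]. The new point is to choose its scale so that it serves uncountably many segments.

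For $m\ge1$ and $j\in\mathbb N$, write $\delta:=2^{-m}$ and $\ell:=2^{-j}$, and put
$$A_{m,j}:=\delta\ell\,(\mathbb Z+[0,\delta]),\qquad\varphi_{m,j}(y):=\int_0^y1_{A_{m,j}}.$$
Then
$$0\le\varphi_{m,j}(y)-\delta y\le\delta^2\ell\qquad(y\in\mathbb R).\tag{2}$$

Let $F$ be $L$-Lipschitz on $[0,1]$, and let $M_j$ be its largest slope over a dyadic interval of length $2^{-j}$. Then $-L\le F[0,1]=M_0\le M_1\le\dots\le L$. Call $j$ *$m$-good for $F$* if $M_{j+3m}-M_j\le8^{-m}$. Since $\sum_j(M_{j+3m}-M_j)\le6Lm$,
$$\text{at most }6Lm\,8^m\text{ values of }j\text{ are not }m\text{-good for }F.\tag{3}$$
This bound is below $9^m$ for large $m$. The pigeonhole argument is the one used for affine approximation in [3].

**Lemma 3.1.** *Let $F,G$ be $L$-Lipschitz on $[0,1]$, where $L\ge1$, and let $j$ be $m$-good for $F$. Put $\tilde G:=G+\varphi_{m,j}\circ(F-G)$. Then there are $s<t$ with*
$$t-s\ge\frac{\delta^2\ell}{2L}\qquad\text{and}\qquad\tilde G[s,t]\ge F[0,1]-18L^2\delta.$$

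**Proof.** Put $M':=M_{j+3m}$. Any subinterval of $[0,1]$ is a union of dyadic intervals of length $\delta^3\ell$ and at most two shorter intervals. So
$$F(t)-F(s)\le M'(t-s)+4L\delta^3\ell\qquad(s\le t).$$
Let $[t_0,t_1]$ be a dyadic interval of length $\ell$ and slope $M_j$. For $t_0\le s<t\le t_1$, apply this bound to $[t_0,s]$ and $[t,t_1]$. We get
$$F(t)-F(s)\ge M_j\ell-M'(\ell-(t-s))-8L\delta^3\ell\ge F[0,1](t-s)-9L\delta^3\ell.\tag{4}$$

Let $u:=F-G$. Suppose first that $u(t_1)-u(t_0)<2\delta\ell$. We have $\tilde G=F-(\mathrm{id}-\varphi_{m,j})\circ u$, and $\mathrm{id}-\varphi_{m,j}$ is nondecreasing and nonexpansive. Thus $\tilde G[t_0,t_1]\ge M_j-2\delta$, which suffices.

Otherwise $[u(t_0),u(t_1)]$ contains a component $[y,y+\delta^2\ell]$ of $A_{m,j}$. Choose $s<t$ in $[t_0,t_1]$ with $u(s)=y$ and $u(t)=y+\delta^2\ell$. Then $t-s\ge\delta^2\ell/(2L)$ and $\tilde G[s,t]=F[s,t]$. Now apply (4). $\square$

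**Theorem 3.2.** *Suppose $\operatorname{dens}X<\operatorname{non}(\mathcal M)$. For every weak\* cusco $T$ on $X$ and every $f\in\mathcal X_T$, the set $\{g\in\mathcal X_T:\partial_cf\subseteq\partial_cg\}$ is residual in $\mathcal X_T$.*

**Proof.** Let $D$ be a dense set of cardinality $\operatorname{dens}X$. By (3) and Lemma 2.1(i), there is a sequence $(j(m))$ such that, for all $a,b\in D$, $j(m)$ is $m$-good for $f_{a,b}$ when $m$ is large. For $h\in\mathcal X_T$ put
$$R_mh:=h+\varphi_{m,j(m)}\big(\operatorname{med}(-m,f-h,m)\big).$$
Then $R_mh\in\mathcal X_T$, and $|R_mh-h|\le(m+1)2^{-m}$ by (2). The sets
$$O_m:=\{g\in\mathcal X_T:\rho(g,R_mh)<8^{-m}2^{-j(m)}\text{ for some }h\in\mathcal X_T\}$$
are open, and $\bigcup_{m\ge n}O_m$ is dense for each $n$. So $\limsup_mO_m$ is residual.

Take $g$ in this set and $a,b\in D$. Since $T$ is bounded on $[a,b]$, the functions $h_{a,b}$ with $h\in\mathcal X_T$ have a common Lipschitz constant $L\ge1$. Let $m$ be large with $g\in O_m$, and let $h$ witness this. As $|g-h|\le2$, we have $|f-h|\le m$ on $[a,b]$, so the truncation is inactive there. Lemma 3.1 gives
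$$\operatorname{sl}_g(a,b)\ge f(b)-f(a)-(18L^2+4L)2^{-m}.$$
Let $m\to\infty$ and apply Lemma 2.3 with $\Delta(a,b)=f(b)-f(a)$. This yields $g^0\ge f^0$. $\square$

Below the larger cardinal we can secure good scales only infinitely often. We therefore replace the category argument by a direct construction. A set-theoretic relative of the next result is Burke's theorem [8] that the weak density of the measure algebra equals its density.

**Theorem 3.3.** *Suppose $\operatorname{dens}X<\operatorname{cof}(\mathcal N)$, and let $(f_n)_{n\ge1}$ be equi-locally Lipschitz on $X$. There are a locally Lipschitz $g$ and a dense set $D\subseteq X$ such that*
$$g(y)-g(x)\le\sup_n\,(f_n(y)-f_n(x))\qquad(x,y\in X),\tag{5}$$
$$\operatorname{sl}_g(a,b)\ge\sup_n\operatorname{sl}_{f_n}(a,b)\qquad(a,b\in D).\tag{6}$$
*Moreover, $\partial_cg=\operatorname{CSC}(\bigcup_n\partial_cf_n)$.*

**Proof.** We may assume $f_n(0)=0$ for all $n$. Let $D$ be a dense $\mathbb Q$-linear subspace of cardinality $\operatorname{dens}X$. Choose $(j(m))$ by applying Lemma 2.1(ii) to
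$$S_{n,a,b}(m):=\{j:j+3mn\text{ is not }m\text{-good for }(f_n)_{a,b}\}\qquad(n\ge1,\ a,b\in D).$$
Start with $h=f_1$ and run through the pairs $(m,n)$, $1\le n\le m$, in lexicographic order. At step $(m,n)$, replace $h$ by
$$h+\varphi_{m,\,j(m)+3mn}\circ(f_n-h).$$
Every function obtained vanishes at $0$ and satisfies (5).

Fix $a,b\in X$ and a common Lipschitz constant $L\ge1$ of the functions $(f_n)_{a,b}$. By (5), each $h_{a,b}$ is also $L$-Lipschitz. By (2), a step with parameters $\delta',\ell'$ changes $h_{a,b}(t)-h_{a,b}(s)$ by at most
$$2L\delta'(t-s)+\delta'^2\ell'.\tag{7}$$
Take $a=0$, $s=0$, $t=1$. Since $\sum m2^{-m}<\infty$, the process converges pointwise. The limit $g$ satisfies (5), so it is locally Lipschitz.

Now let $a,b\in D$ and $n\ge1$. For infinitely many $m\ge n$ we have $j(m)\notin S_{n,a,b}(m)$. For such $m$, Lemma 3.1 applies to step $(m,n)$, with $\delta=2^{-m}$ and $\ell=2^{-j(m)-3mn}$, and produces $s<t$. The growth of $(j(m))$ ensures that every later step has $\ell'\le\delta^3\ell\le2L(t-s)$. By (7), that step changes the slope over $[s,t]$ by at most $4L\delta'$. Hence
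$$g_{a,b}[s,t]\ge f_n(b)-f_n(a)-18L^22^{-m}-4L\sum_{i\ge m}i2^{-i}.$$
It follows that $\operatorname{sl}_g(a,b)\ge f_n(b)-f_n(a)$. Applying this to subsegments with rational parameters gives (6).

Put $T:=\operatorname{CSC}(\bigcup_n\partial_cf_n)$. Lemma 2.3 shows $\partial_cf_n\subseteq\partial_cg$ for all $n$, so $T\subseteq\partial_cg$. Conversely, suppose $\max\{x^*(v):x^*\in T(x)\}<\beta$. Then $f_n^0(\cdot\,;v)<\beta$ for all $n$ on one ball about $x$. The mean value theorem and (5) give $g^0(x;v)\le\beta$. Thus $\partial_cg\subseteq T$. $\square$

## 4 A convex hull which is not a Clarke subdifferential

Two ingredients are shared by this section and Section 6. First, let $\aleph_1\le\kappa\le\operatorname{dens}X$ and let $Y$ be a closed subspace of finite codimension. Riesz's lemma and transfinite induction give
$$y_\alpha\in S_Y\quad(\alpha<\kappa),\qquad\|y_\alpha-y_{\alpha'}\|\ge\tfrac12\quad(\alpha\ne\alpha').\tag{8}$$
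Second, for a thick Cantor set $E\subset(0,1)$, define an increasing homeomorphism $\lambda_E$ of $\mathbb R$ by
$$\lambda_E^{-1}(c):=\int_0^c(6-5\cdot1_E).$$
The map $\lambda_E$ is nonexpansive. It has derivative $1/6$ off $\lambda_E^{-1}(E)$, and derivative $1$ at the preimages of the density points of $E$.

Let $\mathcal P\subset C[0,1]$ be the set of nondecreasing nonexpansive functions. It is a Polish space without isolated points.

**Lemma 4.1.** *Let $(E_\alpha)_{\alpha<\kappa}$ be thick Cantor subsets of $(0,1)$, where $\aleph_1\le\kappa\le\operatorname{dens}X$. There is a Lipschitz $\pi:X\to[0,1]$ such that, with $T:=\operatorname{co}(\{0\}\cup\partial_c\pi)$:*

*(a) $\pi=\operatorname{med}(0,e^*,1)$ near the line $\mathbb Re$;*

*(b) $\varphi\mapsto\varphi\circ\pi$ is a homeomorphism of $\mathcal P$ onto $\mathcal X_T$;*

*(c) if $\varphi\in\mathcal P$ and $\varphi'\le1/2$ almost everywhere on some $E_\alpha$, then $\partial_c\pi\not\subseteq\partial_c(\varphi\circ\pi)$.*

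**Proof.** Write $x=te+y$ with $y\in Y:=\ker e^*$. Using (8), put
$$z_\alpha:=30y_\alpha,\qquad s_\alpha(y):=(6-\|y-z_\alpha\|)^+,\qquad\lambda_\alpha:=\lambda_{E_\alpha}.$$
Define
$$\pi_0(x):=\operatorname{med}\big(t-s_\alpha(y),\ \lambda_\alpha(t),\ t+s_\alpha(y)\big)\quad\text{if }\|y-z_\alpha\|<7,$$
and $\pi_0(x):=t$ if there is no such $\alpha$. Then $\pi:=\operatorname{med}(0,\pi_0,1)$ is Lipschitz and satisfies (a).

For (b), the increments of $\varphi\circ\pi$ lie between $0$ and those of $\pi$, so $\varphi\circ\pi\in\mathcal X_T$. Since $\pi$ is onto $[0,1]$, composition preserves uniform distances. It remains to prove surjectivity.

Let $g\in\mathcal X_T$ and $c\in\mathbb R$. The set $\{\pi_0=c\}$ is a graph $\{\tau(y)e+y:y\in Y\}$, where
$$\tau(y)=\operatorname{med}\big(c-s_\alpha(y),\ \lambda_\alpha^{-1}(c),\ c+s_\alpha(y)\big)\quad\text{if }\|y-z_\alpha\|<7,$$
and $\tau(y)=c$ otherwise. Over a radius of the ball $B(z_\alpha,7)$ in $Y$, this graph consists of at most three segments. Their interiors are given by
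$$s_\alpha>|\lambda_\alpha^{-1}(c)-c|,\qquad 0<s_\alpha<|\lambda_\alpha^{-1}(c)-c|,\qquad\|y-z_\alpha\|>6.$$
Near interior points of the first and third, $\pi_0$ depends only on $t$, and the segment is parallel to $Y$. Near interior points of the second, $\pi_0=t\pm(6-\|y-z_\alpha\|)$ is convex or concave, and it is constant along the segment. In every case $\pi_0^0(\cdot\,;\pm w)=0$ for the direction $w$ of the segment.

Since $g^0\le\max\{0,\pi_0^0\}$, the function $g$ is constant on these segments. Thus $y\mapsto g(\tau(y)e+y)$ is constant on each $B(z_\alpha,7)$. It is also locally constant off the balls $B[z_\alpha,6]$, so it is constant on $Y$. Therefore $g(x)=g(\pi_0(x)e)$. By (a), the function $c\mapsto g(ce)$ is nondecreasing, nonexpansive, and constant on each side of $[0,1]$. This proves (b).

For (c), let $c$ be a density point of $E_\alpha$ and put $x:=\lambda_\alpha^{-1}(c)e+z_\alpha$. Since $|\lambda_\alpha^{-1}(c)-c|<5$, we have $\pi=\lambda_\alpha\circ e^*$ near $x$. Hence $\pi^0(x;e)=1$. On the other hand, $\varphi\circ\lambda_\alpha$ is $\frac12$-Lipschitz on its domain, so $(\varphi\circ\pi)^0(x;e)\le\frac12$. $\square$

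**Theorem 4.2.** *(i) If $\operatorname{dens}X\ge\operatorname{cof}(\mathcal N)$, there is a Lipschitz $\pi$ on $X$ such that $\operatorname{co}(\{0\}\cup\partial_c\pi)$ is not a Clarke subdifferential map.*

*(ii) If $\operatorname{dens}X\ge\operatorname{non}(\mathcal M)$, there are a bounded weak\* cusco $T$ and $\pi\in\mathcal X_T$ such that $\{g\in\mathcal X_T:\partial_c\pi\subseteq\partial_cg\}$ is not residual.*

**Proof.** (i) Apply Lemma 4.1 to an enumeration of $\mathcal E_1$. Suppose $\partial_cg=T$, and write $g=\varphi\circ\pi$. Since $0\in\partial_cg(e/2)$, property (a) shows that $\{\varphi'\le1/2\}$ has positive measure. This set contains some $E_\alpha$, and (c) contradicts $\partial_c\pi\subseteq T$.

(ii) The functions $\varphi\in\mathcal P$ having some slope $\varphi[s,t]<1/2$ form a dense open set. Choose in it a nonmeagre subset $\{\varphi_\alpha\}$ of cardinality $\operatorname{non}(\mathcal M)$. Choose thick Cantor sets $E_\alpha\subseteq(0,1)\cap\{\varphi_\alpha'\le1/2\}$ and apply Lemma 4.1. The functions $\varphi_\alpha\circ\pi$ form a nonmeagre subset of $\mathcal X_T$, and by (c) none of them belongs to the set in question. $\square$

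## 5 Local Lipschitz-constant functions and the weighted length metric

Let $k:X\to[0,\infty)$ be usc. Define
$$d_k(x,y):=\inf\Big\{\int_\Lambda k\,ds:\ \Lambda\text{ a polygonal path from }x\text{ to }y\Big\}.$$
Line integrals of this kind are used in [6] to construct members of $\mathcal X_T$. As $k$ is locally bounded, $d_k$ is a continuous pseudometric. Integration along paths, together with $d_k(y,z)\le\|y-z\|\sup_{[y,z]}k$, shows that
$$\operatorname{Lip}_f\le k\quad\Longleftrightarrow\quad f\text{ is }d_k\text{-nonexpansive}.\tag{9}$$
Put
$$k^\flat(x):=\limsup_{y,z\to x,\ y\ne z}\frac{d_k(y,z)}{\|y-z\|},\qquad k^\flat(x;v):=\limsup_{y\to x,\ t\downarrow0}\frac{d_k(y,y+tv)}t.$$
For $v\in S_X$, every path from $y$ to $y+tv$ has length at least $t$ inside $B[y,t]$. Therefore
$$\operatorname{lsc}(k)(x)\le k^\flat(x;v)\le k^\flat(x)\le k(x)\qquad(v\in S_X).\tag{10}$$
We call $k$ *metrically robust* if $k^\flat=k$. We call it *metrically robust in every direction* if $k^\flat(\cdot\,;v)=k$ for all $v\in S_X$.

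To apply Theorem 3.3 we need countably many functions that detect $d_k$. For separable $X$, distances to the points of a dense sequence will do, and one could then use [6] instead. The next lemma reaches density $\aleph_1$. Its separated open sets are modelled on Stone's construction [11].

**Lemma 5.1.** *If $\operatorname{dens}X\le\aleph_1$, there is a countable family $\mathcal F$ of $d_k$-nonexpansive functions with $\sup_{f\in\mathcal F}\operatorname{sl}_f(a,b)\ge d_k(a,b)$ for all $a,b\in X$.*

**Proof.** Write $d=d_k$. Let $(p_\zeta)_{\zeta<\omega_1}$ be dense in $X$, and put $r_\xi(x):=\inf_{\zeta<\xi}d(p_\zeta,x)$ for $1\le\xi<\omega_1$. These functions are nonincreasing in $\xi$ and continuous in $\xi$ at limit ordinals. On any separable set they vanish for large $\xi$.

For rationals $0<\beta<\gamma$, the open sets
$$V_\eta:=\{x:r_{\eta+1}(x)<\beta,\ r_\eta(x)>\gamma\}\qquad(1\le\eta<\omega_1)$$
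are at mutual $d$-distance at least $\gamma-\beta$. Indeed, if $\eta<\eta'$, then $r_{\eta'}<\beta$ on $V_\eta$ and $r_{\eta'}>\gamma$ on $V_{\eta'}$.

List $\{p_\zeta:\zeta<\eta\}$ as $(p_{\eta,i})_{i\in\mathbb N}$. For $i\in\mathbb N$ and $c\in\mathbb Q$, consider the function equal on each $V_\eta$ to
$$\operatorname{med}\big(0,\ d(p_{\eta,i},\cdot)-c,\ \gamma-\beta\big).$$
It is $d$-nonexpansive on $\bigcup_\eta V_\eta$, so McShane's formula extends it to $X$. Let $\mathcal F$ consist of $0$ and these extensions, for all $\beta,\gamma,i,c$. Then:

$(*)$ if $\zeta<\xi$ and $r_\xi(x)>0$, some $f\in\mathcal F$ differs from $d(p_\zeta,\cdot)$ by a constant near $x$.

To see this, note that the first ordinal at which $r_{(\cdot)}(x)$ falls below $r_\xi(x)$ is a successor $\eta+1$ with $\eta\ge\xi$. So $x\in V_\eta$ for suitable $\beta,\gamma$. Choose $i,c$ with $p_{\eta,i}=p_\zeta$ and $0<d(p_\zeta,x)-c<\gamma-\beta$.

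Now suppose $\theta:=d(a,b)>0$. Put $x(t):=a+t(b-a)$ and $F(t):=d(a,x(t))$, and choose $L$ with $d(x(s),x(t))\le L|s-t|$ on $[0,1]$. Let $\alpha(t)$ be the least ordinal with $r_{\alpha(t)}(x(t))=0$. This function takes countably many values, on Borel sets. Since $\int_0^1F'=\theta$, there is a set $E\subset(0,1)$ of positive measure on which $F'\ge\theta$ and $\alpha(t)$ has a constant value $\alpha$.

If $\alpha=\zeta+1$, then $d(p_\zeta,x(t))=0$ on $E$. This makes $F$ constant on $E$, which is impossible. So $\alpha$ is a limit ordinal.

Let $\epsilon>0$ be small. Take a density point $s\in E$, and $t>s$ so close that $F[s,t]>\theta-\epsilon$ and $[s,t]\setminus E$ has measure less than $\epsilon(t-s)$. Choose $\zeta<\alpha$ with $d(p_\zeta,x(s))<\epsilon(t-s)$, and put $G:=d(p_\zeta,x(\cdot))$. The triangle inequality gives $G[s,t]>\theta-3\epsilon$. Hence $G'(\tau)\ge\theta-(3+L)\epsilon$ at some $\tau\in E$. Since $\zeta+1<\alpha$, statement $(*)$ applies at $x(\tau)$. It gives $f\in\mathcal F$ with $\operatorname{sl}_f(a,b)\ge\theta-(3+L)\epsilon$. $\square$

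**Proposition 5.2.** *Suppose $\operatorname{dens}X\le\aleph_1$ and $\operatorname{dens}X<\operatorname{cof}(\mathcal N)$. For every usc $k:X\to[0,\infty)$ there is a locally Lipschitz $g$ with $\operatorname{Lip}_g=k^\flat$ and $g^0(x;v)=k^\flat(x;v)$ for all $x,v$.*

**Proof.** Apply Theorem 3.3 to $\mathcal F$. By (5), $g$ is $d_k$-nonexpansive, which gives both upper bounds. The lower bounds follow from (6) and Lemma 2.3 with $\Delta=d_k$. $\square$

Where there is room to perturb locally, no restriction on the density is needed. We insert cones as in [7, Theorem 3.1], now for the metric $d_k$. The relative form below will be used in Section 6.

**Proposition 5.3.** *Let $X$ be any Banach space, let $k:X\to[0,\infty)$ be usc, and let $\operatorname{Lip}_u\le k$. Suppose $k-\operatorname{Lip}_u$ is locally bounded away from zero on an open set $U$. Then there is $g$ with $\operatorname{Lip}_g\le k$ and $g=u$ off $U$, such that $\operatorname{Lip}_g(x)=k^\flat(x)$ and $g^0(x;v)=k^\flat(x;v)$ for all $x\in U$, $v\in X$.*

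**Proof.** Write $d=d_k$. Let $\mathcal Y$ be the set of $d$-nonexpansive $g$ such that $g-u$ is bounded and vanishes off $U$. It is complete in the uniform metric.

We first choose a dense set of pairs in $X\times X$. If $X$ is separable, take a countable one. Otherwise, run through a base of $X\times X$ indexed by the cardinal $\operatorname{dens}X$. In each basic set pick $(a,b)$. The closed span of $a$, $b$ and all earlier pairs is a proper subspace. Translate $a$ and $b$ by the same small vector outside it, staying in the basic set. The resulting segment has positive distance from the union of the earlier ones.

In either case, the chosen pairs with $[a,b]\subset U$ split into countably many families $\mathcal D$, each having a constant $r\in(0,1)$ such that:

- its segments have length at most $1/r$ and mutual distance at least $3r$;
- their closed $r$-neighbourhoods lie in $U$, and there $k\le1/r$ and $k-\operatorname{Lip}_u\ge r$.

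Fix $\mathcal D$ and $\epsilon>0$. Let $O$ consist of those $g\in\mathcal Y$ for which there are $n\ge1$ and $\epsilon'<\epsilon$ with the following property: for every $(a,b)\in\mathcal D$, some interval of length $1/n$ has $g_{a,b}[s,t]\ge d(a,b)-\epsilon'$. This set is open.

To prove density, take $g_0\in\mathcal Y$ and $\eta\in(0,1)$. Put $h:=(1-\eta)g_0+\eta u$ and $\delta:=\eta r^2$. On the above neighbourhoods, $\operatorname{Lip}_h\le k-\eta r$. So, if $z$ lies on a segment of $\mathcal D$, integration along paths gives
$$h(x)\le h(z)-\delta+d(z,x)\qquad\text{whenever }\|x-z\|\ge r.\tag{11}$$
Divide each segment into $n$ equal parts, where $1/(rn)\le\delta r/2$. By the triangle inequality, some part $[z,z']$ satisfies $d(z,z')\ge d(a,b)/n$. Choose one such part in each segment, and put
$$g:=\min\Big\{h,\ \inf_z\big(h(z)-\delta+d(z,\cdot)\big)\Big\}.$$
Then $h-\delta\le g\le h$. By (11), the term indexed by $z$ matters only in $B(z,r)$, so $g\in\mathcal Y$. On $B[z,\delta r/2]$ we have $d(z,\cdot)\le\delta/2$, and hence $g=h(z)-\delta+d(z,\cdot)$. Thus $g(z')-g(z)=d(z,z')$ and $g\in O$. Also $g\to g_0$ uniformly as $\eta\to0$.

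By Baire's theorem, some $g\in\mathcal Y$ satisfies $\operatorname{sl}_g\ge d$ on every $\mathcal D$. Lemma 2.3 completes the proof. $\square$

**Theorem 5.4.** *Let $k:X\to[0,\infty)$ be usc, and assume one of the following:*

*(a) $X$ is separable;*

*(b) $\operatorname{dens}X=\aleph_1<\operatorname{cof}(\mathcal N)$;*

*(c) $k=\operatorname{usc}(k1_U)$, where $U:=\{\operatorname{lsc}(k)>0\}$. This holds, for instance, if $k$ is locally bounded away from zero.*

*Then $k$ is a local Lipschitz-constant function if and only if it is metrically robust. Moreover, $kB_{X^*}$ is a Clarke subdifferential map if and only if $k$ is metrically robust in every direction.*

**Proof.** Necessity follows from (9) and (10), without any of (a)–(c). Under (a) or (b), sufficiency is Proposition 5.2. Under (c), apply Proposition 5.3 with $u=0$. The required equalities hold on $U$. They extend to $\{k>0\}$ by (c) and the upper semicontinuity of $\operatorname{Lip}_g$ and $g^0(\cdot\,;v)$. On $\{k=0\}$ they follow from $\operatorname{Lip}_g\le k$. $\square$

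A topologically robust usc function satisfies (c), and by (10) it is metrically robust in every direction. So Theorem 5.4 contains [7, Theorem 5.4]. The following variant of Wójcicki's example [12] shows that robustness is too weak even for positive $k$.

**Example 5.5.** Let $\dim X\ge2$, write $X=\mathbb R^2\oplus Y$, and let $C\subset\mathbb R$ be a thick Cantor set. Put $K:=(C\times C)+Y$. Two points whose first two coordinates avoid $C$ can be joined outside $K$ by three segments, parallel to the two axes and to $Y$. The total length is at most $M$ times their distance, with $M$ fixed. Hence $k:=1+M1_K$ has $k^\flat\le M$, and it is not a local Lipschitz-constant function.

Yet $k$ is robust usc. Each nonempty relatively open subset of $K$ contains a set $Q+W$, where $Q\subset\mathbb R^2$ is compact with positive measure and $W$ is a ball in $Y$. Given a Radon probability $\mu$, some translate $W'$ of $W$ has $\mu(\mathbb R^2+W')>0$. By Fubini's theorem, some translate of $Q+W'$ then has positive $\mu$-measure. So $Q+W$ is not Haar null.

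## 6 Maxima of local Lipschitz-constant functions on large spaces

We now adapt Section 4 to subdifferentials that are balls. Many separated regions of $X$ will be linked to one plane through open sets on which $k$ vanishes. Two lemmas provide the function used in each region.

**Lemma 6.1.** *Let $N$ be sublinear on $X$, with $\frac12e^*(v)+\frac12\|v\|\le N(v)\le\|v\|$. Let $\mathcal H$ be the complete metric space, under uniform distance, of functions $h$ such that $h-e^*/2$ is bounded and $h(y)-h(x)\le N(y-x)$ for all $x,y$. Let $\theta:\mathbb R\to\mathbb R$ be nonexpansive, with $\theta^0(\cdot\,;1)=1$ on a nonempty compact set $C$. Then a generic $h\in\mathcal H$ satisfies*
$$(\theta\circ h)^0(x;v)=1\qquad\text{whenever }h(x)\in C\text{ and }N(v)=\|v\|=1.$$

**Proof.** Let $O_\epsilon$ be the set of $h\in\mathcal H$ such that each $x\in h^{-1}(C)$ admits $z\in B(x,\epsilon)$ and $t\in(0,\epsilon)$ with
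$$\theta(h(z+tv))-\theta(h(z))>(1-\epsilon)t\qquad\text{whenever }N(v)=\|v\|=1.$$
It suffices to show that $O_\epsilon$ has dense interior.

Take $h_0\in\mathcal H$, $\eta\in(0,1)$ and $r\in(0,\epsilon/3)$. Put $h_1:=(1-\eta)h_0+\eta e^*/2$ and $\delta:=\eta r/32$. Then
$$h_1(y)-h_1(x)\le N(y-x)-\tfrac\eta2\|y-x\|.\tag{12}$$
By compactness, there are finitely many pairs $(c,t)$, with $0<t<\delta$ and $\theta(c+t)-\theta(c)>(1-\epsilon)t$, whose first coordinates come within $\delta$ of every point of $C$. Let $Z$ be a maximal $3r$-separated subset of $\{x:\operatorname{dist}(h_1(x),C)<\delta\}$. To each $z\in Z$ assign one of these pairs, $(c_z,t_z)$, with $|c_z-h_1(z)|<2\delta$.

Define $h:=c_z+N(\cdot-z)$ on each $B[z,\delta]$, and $h:=h_1$ off $\bigcup_zB(z,r)$. On these pieces $|h-h_1|\le4\delta$, and distinct pieces are at least $r/2$ apart. By (12), $h(y)-h(x)\le N(y-x)$ on their union $A$. Extend $h$ by
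$$h(x):=\inf_{a\in A}\big(h(a)+N(x-a)\big).$$
Then $h\in\mathcal H$ and $|h-h_1|\le4\delta+2r$. So $h$ is close to $h_0$ when $\eta$ and $r$ are small.

Let $\hat h\in\mathcal H$ be within distance less than $\delta$ of $h$, and suppose $\hat h(x)\in C$. Either $x$ lies in some $B(z,r)$, or $\operatorname{dist}(h_1(x),C)<\delta$. In both cases $x$ is within $3r$ of some $z\in Z$. For the relevant $v$ we have $h(z)=c_z$ and $h(z+t_zv)=c_z+t_z$. Only finitely many pairs occur, so $\hat h\in O_\epsilon$ once $\hat h$ is close enough to $h$. $\square$

By a *gap* of a compact set $E\subset\mathbb R$ we mean a bounded component of its complement.

**Lemma 6.2.** *For every thick Cantor set $E\subset(0,1)$ there is a nonexpansive $\psi:X\to\mathbb R$ such that, with $K:=\psi^{-1}(E)$:*

*(a) $\psi$ maps every line parallel to $e$ onto $\mathbb R$;*

*(b) $\operatorname{Lip}_\psi\le1/6$ off $K$;*

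*(c) if a locally Lipschitz $f$ equals $c+\beta\psi$ on $K$ near $x\in K$, where $c,\beta\in\mathbb R$, then $f^0(x;v)\ge|\beta|$ for all $v\in S_X$;*

*(d) every point of $K$ is a limit of points at which $\psi$ equals the midpoint of a gap of $E$;*

*(e) for every polygonal path $\Lambda$ starting at a point $x$, there is a connected set $\Lambda'\ni x$ on which $\psi$ is constant, with $\Lambda'+\mathbb Re=\Lambda+\mathbb Re$.*

**Proof.** Apply Lemma 6.1 on the real line, with $N=|\cdot|$, to $\lambda_E$ and $\lambda_E^{-1}(E)$. We obtain a nonexpansive $\sigma$, with $\sigma(t)-t/2$ bounded, such that $\theta:=\lambda_E\circ\sigma$ has $\theta^0(\cdot\,;\pm1)=1$ on the compact set $C:=\theta^{-1}(E)$.

On $X$ take $N(v):=\inf_{r\ge0}\|v+re\|$. This function is sublinear, and it is admissible because
$$\|v+re\|\ge\tfrac12(e^*(v)+r)+\tfrac12(\|v\|-r).$$
Choose $h$ satisfying Lemma 6.1 for both $\theta$ and $-\theta$, and put $\psi:=\theta\circ h$. Properties (a) and (b) are immediate.

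For $v\in S_X$, convexity of $r\mapsto\|v+re\|$ gives $N(v)=1$ or $N(-v)=1$. Since $\psi^0(x;v)=(-\psi)^0(x;-v)$, we get $\psi^0(x;v)=1$ for all $x\in K$ and $v\in S_X$.

Let $0<\epsilon<1/2$. Every ball about $x\in K$ thus contains a segment in direction $v$ along which $\psi$ has derivative greater than $1-\epsilon$ on a set of positive measure. By (b), that set lies in $K$. At almost all of its points, the derivative of the function $f$ in (c) is $\beta$ times that of $\psi$, provided the ball is small. Using $v$ or $-v$ according to the sign of $\beta$, we obtain (c). We also see that $\psi$ takes two different values in $E$ on each such ball. A gap lies between these values, which gives (d).

Finally, $N(-e)=0$, so $h$ is nondecreasing in direction $e$. For $w\in\Lambda$, the set $(w+\mathbb Re)\cap\{h=h(x)\}$ is a nonempty compact segment. It depends upper semicontinuously on $w$, since $h$ is continuous and $h-e^*/2$ is bounded. The union $\Lambda'$ of these segments is therefore connected. This proves (e). $\square$

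We shall use the following observation twice.

**(P)** *Let $u$ be Lipschitz on an open ball $B$, and let $K$ be closed. Suppose that $\operatorname{Lip}_u\le c$ on $B\setminus K$, and that $\limsup_{z\to x,\,z\in K}|u(z)-u(x)|/\|z-x\|\le c$ for $x\in B\cap K$. Then $u$ is $c$-Lipschitz on $B$.*

Indeed, along any segment the derivative of $u$ is bounded by $c$ wherever it exists, except possibly at the countably many isolated points of the segment's intersection with $K$.

**Theorem 6.3.** *If $\operatorname{dens}X\ge\operatorname{cof}(\mathcal N)$, there are Lipschitz functions $f_1,f_2$ on $X$, with $\partial_cf_j=k_jB_{X^*}$, such that $k:=\max\{k_1,k_2\}$ is not a local Lipschitz-constant function. This $k$ is bounded, usc, and metrically robust in every direction.*

**Proof.** *Step 1: lines in the plane.* Give $\mathbb R^2$ the maximum norm $|\cdot|$, and let
$$V:=\{(1,q),(q,1):q\in\mathbb Q\cap[-1,1]\}.$$
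For $Q\in\mathcal E_2$ and $\beta\in V$, Fubini's theorem gives a line of direction $\beta$ meeting $Q$ in positive linear measure. Choose $i$ with $\beta_i=1$, and parametrize the line as $\gamma(\tau)=\gamma(0)+\tau\beta$ with $\gamma_i(\tau)=\tau$. Choose a thick Cantor set $E\subseteq\gamma^{-1}(Q)\subset(0,1)$. Index the data $(\gamma,\beta,i,E)$ by $\alpha<\operatorname{cof}(\mathcal N)$. We omit the index when it is fixed. These data have the following property:

$(\dagger)$ for every Lipschitz $f:\mathbb R^2\to\mathbb R$ there is $\alpha$ such that $(f\circ\gamma)'$ exists and has modulus at most $1/2$ at every point of $E$.

Indeed, at each point of differentiability some $\beta\in V$ satisfies $|\langle\nabla f,\beta\rangle|\le1/2$. By Rademacher's theorem, one $\beta$ does so on a subset of $(0,1)^2$ of positive measure. That subset contains some $Q\in\mathcal E_2$.

For each $\alpha$, take $\psi$ and $K$ from Lemma 6.2. Let $H:\mathbb R\to\mathbb R$ be the continuous function which is the identity off the gaps of $E$, equals the midpoint on the middle third of each gap, and is affine on the outer thirds. It is $\frac32$-Lipschitz. Let $\hat E$ be the union of $E$ and the closed middle thirds. This set is compact, and $H$ is constant on every interval contained in it.

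*Step 2: a map $\pi:X\to\mathbb R^2$.* Write $X=\mathbb R^2\oplus\mathbb Re\oplus Y$ and $x=p+te+y$, with $p=(p_1,p_2)$. Using (8), put
$$s_\alpha(x):=\Big(\|y\|-5\big\|y-\|y\|y_\alpha\big\|\Big)^+.$$
This function is $11$-Lipschitz in $y$, and equals $r$ when $y=ry_\alpha$, $r\ge0$. The sets $\{s_\alpha>0\}$ are disjoint, and every point with $y\ne0$ has a neighbourhood meeting at most one of them. For each $\alpha$ define
$$\chi:=\operatorname{med}(p_i-s,\ \psi,\ p_i+s),\qquad\Gamma:=\gamma\circ H\circ\chi.$$
For $j=1,2$, let
$$\pi_j:=\operatorname{med}(p_j-s,\ \Gamma_j,\ p_j+s)\quad\text{on }\{s_\alpha>0\},$$
and let $\pi_j:=p_j$ where all $s_\alpha$ vanish. Then $\pi_j-p_j$ is a sum of uniformly Lipschitz functions, at most one of which is nonzero at each point. So we may fix $L\ge2$ such that both $\pi_j$ are $L/2$-Lipschitz.

Set
$$\Sigma_\alpha:=\{x:y\ne0,\ \chi(x)\in\hat E,\ |\Gamma(x)-p|+\tfrac12\|y\|\le s(x)\},\qquad\Sigma:=\{y=0\}\cup\bigcup_\alpha\Sigma_\alpha.$$
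The set $\Sigma$ is closed, and $\pi=\Gamma$ on $\Sigma_\alpha$.

We claim that $\pi$ is locally constant on $\operatorname{int}\Sigma$. Since $S_Y$ is connected, all $s_\alpha$ vanish along some ray of $Y$. Hence no point with $y=0$ is interior to $\Sigma$. Any interior point is thus the centre of a ball contained in one $\Sigma_\alpha$. The image of this ball under $\chi$ is an interval in $\hat E$, so $\Gamma$ is constant on the ball.

For each $\alpha$ choose $\tau_\alpha\in E$, and let
$$W_\alpha:=\{x:|p-\gamma(\tau_\alpha)|<1,\ \|y-6y_\alpha\|<1/100\}.$$
These convex open sets are uniformly separated and invariant under translation along $e$. On $W_\alpha$ we have $s-\frac12\|y\|>2$. Consequently, on $W_\alpha\cap\psi^{-1}(0,1)$,
$$\chi=\psi,\qquad|\Gamma-p|+\tfrac12\|y\|<s,\qquad\pi=\gamma\circ H\circ\psi.\tag{13}$$
By Lemma 6.2(a), choose $x_\alpha\in W_\alpha\cap K$. Let $B_\alpha\subset W_\alpha\cap\psi^{-1}(0,1)$ be an open ball about it. From (13), Lemma 6.2(b) and (P) applied to $H\circ\psi$, we obtain
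$$K\cap B_\alpha\subseteq\Sigma,\qquad\operatorname{Lip}_{\pi_j}\le\tfrac14\text{ on }B_\alpha\setminus K,\qquad\operatorname{Lip}_{\pi_j}\le|\beta_j|\text{ on }B_\alpha.\tag{14}$$

*Step 3: the functions $k_j$ and $f_j$.* Choose a continuous $w:X\to[\frac12,L]$ which equals $L$ off $\bigcup_\alpha B_\alpha$ and equals $\frac12$ near each $x_\alpha$. Put
$$U:=X\setminus\Sigma,\qquad k_j:=\max\{w1_{\overline U},\ \operatorname{Lip}_{\pi_j}\}.$$
These functions are bounded and usc, and they vanish on $\operatorname{int}\Sigma$. On $U$ we have $\operatorname{Lip}_{\pi_j}\le w/2$ and $k_j=w$.

Proposition 5.3, applied to $k_j$ and $u=\pi_j$, gives $f_j$ with $\operatorname{Lip}_{f_j}\le k_j$ and $f_j=\pi_j$ on $\Sigma$. By (10), $f_j^0(\cdot\,;v)=w$ on $U$ for every $v\in S_X$. By upper semicontinuity, $f_j^0(\cdot\,;v)\ge w$ on $\overline U$. On $K\cap B_\alpha$ we have $f_j=\gamma_j(0)+\beta_j\psi$, so Lemma 6.2(c) gives
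$$f_j^0(x;v)\ge|\beta_j|\qquad(x\in K\cap B_\alpha,\ v\in S_X).\tag{15}$$
By (14), any point with $\operatorname{Lip}_{\pi_j}>w$ belongs to one of the sets $K\cap B_\alpha$, and at that point $k_j\le|\beta_j|$. These estimates cover all points of $X$. Hence $f_j^0(\cdot\,;v)=k_j$ for all $v\in S_X$, that is, $\partial_cf_j=k_jB_{X^*}$.

Since $d_k\ge d_{k_j}$ for $j=1,2$, the maximum $k$ is metrically robust in every direction. Also, (15) with $j=i$ gives
$$k(x_\alpha)\ge1\qquad\text{for every }\alpha.\tag{16}$$

*Step 4: no function has local Lipschitz constant $k$.* Suppose $\operatorname{Lip}_g=k$. Then $g$ is Lipschitz, and it is locally constant on $\operatorname{int}\Sigma$. Let $f$ be its restriction to $\mathbb R^2\subset X$, and choose $\alpha$ by $(\dagger)$.

Let $q$ be the midpoint of a gap of $E$, and let $x\in W_\alpha$ satisfy $\psi(x)=q$. We claim that $g(x)=f(\gamma(q))$. With $M$ the open middle third of the gap, the open set
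$$\Omega:=\{y\ne0,\ \chi\in M,\ |\gamma(q)-p|+\tfrac12\|y\|<s\}$$
lies in $\Sigma_\alpha$. So $g$ is constant on its connected subsets.

Take $r\in(0,6)$ with $[q-r,q+r]\subset M$. Let $\Lambda$ be the polygonal path with vertices
$$x,\qquad\gamma(q)+6y_\alpha,\qquad\gamma(q)+ry_\alpha,$$
and let $\Lambda'$ be given by Lemma 6.2(e). Then $\psi=q$ on $\Lambda'$. Points of $\Lambda'$ over the first leg lie in $W_\alpha$, and hence in $\Omega$ by (13). Over the second leg we have $p=\gamma(q)$, $\chi=q$ and $s=\|y\|$, so these points also lie in $\Omega$.

The set $\Lambda'$ meets the line $\gamma(q)+ry_\alpha+\mathbb Re$. This whole line lies in $\Omega$, because $|\chi-q|\le r$ on it. Therefore $g(x)=g(\gamma(q)+ry_\alpha)$. Letting $r\downarrow0$ proves the claim.

By Lemma 6.2(d) and continuity, $g=f\circ\gamma\circ\psi$ on $K\cap B_\alpha$. Choose a ball $B\subseteq B_\alpha$ about $x_\alpha$ on which $w=\frac12$. On $B\setminus K$, (14) gives $\operatorname{Lip}_g=k\le\frac12$. On $B\cap K$, the second hypothesis of (P) holds with $c=\frac12$, by $(\dagger)$ and the nonexpansiveness of $\psi$. Thus $g$ is $\frac12$-Lipschitz on $B$, contradicting (16). $\square$

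## 7 The two thresholds

We now combine the preceding sections.

**Theorem 7.1.** *For a Banach space $X$, the following are equivalent:*

*(i) $\operatorname{dens}X<\operatorname{cof}(\mathcal N)$;*

*(ii) $\operatorname{CSC}(\bigcup_n\partial_cf_n)$ is a Clarke subdifferential map for every equi-locally Lipschitz sequence $(f_n)$ on $X$;*

*(iii) the pointwise convex hull of any two Clarke subdifferential maps on $X$ is a Clarke subdifferential map;*

*(iv) the maximum of any two local Lipschitz-constant functions on $X$ is a local Lipschitz-constant function;*

*(v) whenever $k_1B_{X^*}$ and $k_2B_{X^*}$ are Clarke subdifferential maps, with $k_1,k_2\ge0$, so is $\max\{k_1,k_2\}B_{X^*}$.*

**Proof.** Theorem 3.3 gives (i)$\Rightarrow$(ii). The implications (ii)$\Rightarrow$(iii)$\Rightarrow$(v) are special cases, and (iii)$\Rightarrow$(iv) follows from (1). If (i) fails, Theorem 6.3 refutes both (iv) and (v), since $\partial_cg=kB_{X^*}$ forces $\operatorname{Lip}_g=k$. $\square$

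**Theorem 7.2.** *A Banach space $X$ satisfies $\operatorname{dens}X<\operatorname{non}(\mathcal M)$ if and only if $\{g\in\mathcal X_T:\partial_cf\subseteq\partial_cg\}$ is residual in $\mathcal X_T$ for every weak\* cusco $T$ on $X$ and every $f\in\mathcal X_T$.*

**Proof.** Combine Theorems 3.2 and 4.2(ii). $\square$

Say that *the metric criterion holds on $X$* if both equivalences of Theorem 5.4 are true for every usc $k:X\to[0,\infty)$.

**Corollary 7.3.** *Consider statements (ii)–(v) of Theorem 7.1, the residuality statement of Theorem 7.2, and the metric criterion.*

*(a) All of them fail on every Banach space of density at least $2^{\aleph_0}$, in particular on $\ell_\infty$.*

*(b) On spaces of density $\aleph_1$, all fail under the continuum hypothesis, and all hold under Martin's axiom with $2^{\aleph_0}>\aleph_1$. Thus, if ZFC is consistent, each is independent of ZFC for $\ell_2(\omega_1)$.*

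*(c) In the Cohen model, on spaces of density $\aleph_1$, residuality fails while all the other statements hold.*

**Proof.** Use Theorems 5.4, 6.3, 7.1 and 7.2 with the values of the two cardinals recalled in Section 1. $\square$

If $\operatorname{cof}(\mathcal N)\le\aleph_2$, Theorems 5.4 and 6.3 allow the metric criterion to be added to the equivalent conditions of Theorem 7.1. We have not been able to remove this hypothesis.

**Question.** Does the metric criterion hold when $\aleph_2\le\operatorname{dens}X<\operatorname{cof}(\mathcal N)$? By the proof of Proposition 5.2, it would suffice to extend Lemma 5.1 to these densities.
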